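\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{prop}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ze}{z_{\rm e}}
\newcommand{\Me}{M_{\rm e}}
\newcommand{\head}[1]{\bigskip{\em #1}\ }

\title{Large deviations of the number of circuits\\ in sparse random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exponential cost of an atypical number of long circuits in a sparse random graph, and of an atypical longest circuit. Both tails are obtained, with lengths resolved up to an arbitrarily small fraction of the size. The results hold for Erd\H{o}s--R\'enyi graphs of any fixed mean degree, and for graphs with prescribed bounded degrees, all at least $2$ and a positive fraction at least $3$. The upper tail is an infimum over the solutions of a regularised large-deviation cavity equation. In the lower tail one must also let the graph break into macroscopic components, each with a solution of its own. For regular graphs this is the only mechanism, and the rates are explicit.
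\end{abstract}

{\em Introduction.}
Random graph ensembles serve as null models for observed networks. When a measured quantity differs from its typical value in the ensemble, one wants to know how unlikely the difference is. For averages of local quantities in sparse graphs, this is settled by the large deviation principle of Bordenave and Caputo~\cite{BC}. Much less is known for quantities that involve the whole graph. The size of the largest component, treated by O'Connell~\cite{OC}, is one of the solved examples.

We consider the number of circuits that visit a positive fraction of the vertices. Marinari, Monasson and Semerjian~\cite{MMS} proposed it as a test of network models and predicted its typical growth rate by the cavity method (see also~\cite{MS}). They asked for its large deviations, and suggested Rivoire's non-rigorous extension of that method~\cite{Riv}. The available results concern typical behaviour or moments. Random regular graphs are Hamiltonian~\cite{RW}, and the limit law of their number of long circuits is known~\cite{Garmo}. Expectations for general degrees were computed in~\cite{BM}. The longest circuit of an Erd\H{o}s--R\'enyi graph has a scaling limit, proved for large mean degree in~\cite{AF} and recently for every mean degree~\cite{Erd}. The principle of~\cite{BC} does not apply to circuits, because graphs with the same local statistics can have longest circuits of very different lengths.

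In this paper we compute the exponential rates of both tails, counting together the circuits whose lengths lie in a window of small linear width. We first treat prescribed bounded degrees, all at least $2$ and a positive fraction at least $3$. The cavity method, regularised by a small weight for open paths, gives the upper tail and all positive moments exactly. For the lower tail it is wrong in general, and we find the correction. We then solve the regular case in closed form and extend the tail formulas to Erd\H{o}s--R\'enyi graphs.

Several tools are borrowed. The regularisation imitates the use of monomers for matchings~\cite{BGKNT,BLS}, and the contraction it produces is related to Wagner's half-plane property~\cite{Wag}. Graphs with given local statistics are counted as in~\cite{BC}. The matching upper bound uses the scheme of Aizenman, Sims and Starr~\cite{ASS}, with a nonlinear tilt as in~\cite{CETT}. Paths are joined by a variant of P\'osa's rotations~\cite{Posa}, together with sprinkling~\cite{AKS} and a count of sparse cuts in the manner of~\cite{LM}.

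\head{Definitions and results.}
Let $\cN_L$ be the number of circuits of length $L$ in a graph on $N$ vertices, and $L_{\max}$ the length of the longest one. For $\ell>0$, $s\ge0$ and $\delta>0$ define the event
\[
A_\delta(\ell,s)=\Big\{\sum_{|L-\ell N|\le\delta N}\cN_L\ \ge\ e^{N(s-\delta)}\Big\}.
\]
A family of events $B_\delta$ has {\em rate} $J\in[0,\infty]$ if the upper and lower limits of $-N^{-1}\ln\PP(B_\delta)$, as $N\to\infty$, both tend to $J$ as $\delta\downarrow0$.

Let $q$ be a probability law on $\{0,\dots,\Delta\}$ with mean $c>0$. In the {\em ensemble $q$}, the graph is uniform among the simple graphs with a given degree sequence, bounded by $\Delta$, whose frequencies tend to $q$. For $u>0$, $0<h\le1$ and a list $\mathbf y=(y_1,\dots,y_k)$ put
\[
z(\mathbf y)=1+hu\,e_1(\mathbf y)+u^2e_2(\mathbf y),\qquad
g(\mathbf y)=\frac{h+u\,e_1(\mathbf y)}{z(\mathbf y)},\qquad
\ze(y,y')=1+uyy',
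\]
where $e_1,e_2$ are the elementary symmetric polynomials. At $h=0$, $g$ is the recursion of~\cite{MMS}. We shall often use
\begin{equation}\label{zz}
z(y_0,\mathbf y)=z(\mathbf y)\,\ze\big(y_0,g(\mathbf y)\big).
\end{equation}
Rivoire's ansatz takes the following form for this recursion.

\begin{center}
\rule{11cm}{.4pt}\\[3pt]
{\sc Large-Deviation Cavity Equation}
\end{center}

\noindent{\sc Input:} the law $q$, and numbers $u>0$, $0<h\le1$, $x\in\mathbb R$.

\medskip\noindent{\sc Equation:} find a probability law $Q$ on $[0,1/h]$ such that
\begin{equation}\label{cav}
Q(\cdot)=\sum_{k\ge1}\frac{kq_k}{c}\,\frac{\Me}{M_k}\int\mathbf 1\{g(\mathbf y)\in\cdot\}\,z(\mathbf y)^x\,Q^{k-1}(d\mathbf y),
\end{equation}
where $M_k=\int z^x\,dQ^k$ and $\Me=\int\ze^x\,dQ^2$. We call $S=(u,h,x,Q)$ a {\em solution} for $q$.

\medskip\noindent{\sc Output:} with the probability laws $\mu_k=z^xQ^k/M_k$ and $\pi=\ze^xQ^2/\Me$,
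\begin{align*}
f_S&=\sum_kq_k\!\int\!\ln z\,d\mu_k-\frac c2\!\int\!\ln\ze\,d\pi,&
\phi_S&=\sum_kq_k\ln M_k-\frac c2\ln\Me,\\
\ell_S&=\frac c2\int(1-\ze^{-1})\,d\pi,&
\eta_S&=\sum_kq_k\int\frac{hu\,e_1}{z}\,d\mu_k,\\
\sigma_S&=f_S-\ell_S\ln u-\eta_S\ln h,&
I_S&=xf_S-\phi_S.
\end{align*}
\begin{center}\rule{11cm}{.4pt}\end{center}

The quantities $\ell_S,\eta_S,\sigma_S,I_S$ are a length, a density of path ends, an entropy and a cost. Say that $S$ {\em matches $(\ell,s)$ within $\eps$} if $|\ell_S-\ell|\le\eps$, $\eta_S\le\eps$ and $\sigma_S\ge s-\eps$. With $\inf\emptyset=\infty$, set
\[
J^+_q(\ell,s)=\sup_{\eps>0}\ \inf\{I_S:\ S\text{ matches }(\ell,s)\text{ within }\eps\}.
\]
A {\em fragmentation} of $q$ is a finite list of masses $a_i>0$, laws $q^i$ of means $c_i$, and solutions $S_i=(u_i,h_i,x_i,Q_i)$ for $q^i$, with $\sum_ia_iq^i=q$. Its separation cost is
\[
K=\sum_ia_i\Big[\sum_kq^i_k\ln\frac{a_iq_k^i}{q_k}-\frac{c_i}2\ln\frac{a_ic_i}{c}\Big].
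\]
Taking the infimum over fragmentations, set
\[
J^-_q(\ell,s)=\inf\Big\{K+\sum_ia_iI_{S_i}\ :\ a_if_{S_i}-\ell\ln u_i<s\ \text{ for every }i\Big\}.
\]

\begin{theorem}\label{main}
Suppose that all degrees lie in $\{2,\dots,\Delta\}$ and $q_2<1$. Let $0<\ell\le1$ and $s\ge0$. In the ensemble $q$, the event $A_\delta(\ell,s)$ has rate $J_q^+(\ell,s)$ and its complement has rate $J_q^-(\ell,s)$. The event $L_{\max}\ge(\ell-\delta)N$ has rate $J_q^+(\ell,0)$ and its complement has rate $J_q^-(\ell,0)$.
\end{theorem}

\begin{theorem}\label{mom}
Under the same assumptions on the degrees, for all $u>0$ and all real $x>0$,
\[
\lim_{N\to\infty}\frac1N\ln\EE\Big(1+\sum_L\cN_Lu^L\Big)^x=\lim_{h\downarrow0}\ \sup\{\phi_S:\ S=(u,h,x,Q)\text{ is a solution}\}.
\]
\end{theorem}

The proofs use the pairing model, in which labelled half-edges are matched uniformly at random. With bounded degrees and $c>0$, the result is simple with probability bounded away from zero, and is then uniform~\cite{Bol}. So it suffices to prove upper bounds for pairings. We write $\omega(t)$ for a quantity, independent of $N$, that tends to $0$ with $t$.

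A sequence of graphs is {\em tree-like} if, for each $r$, only $o(N)$ vertices lie on circuits of length at most $r$. The expected number of families of $j$ disjoint such circuits is at most $C^j/j!$, with $C=C(r,q,\Delta)$. Taking $j$ linear in $N$ shows that graphs are tree-like in probability under any law of density $e^{O(N)}$ with respect to the pairing model.

\head{The gas of paths.}
A {\em configuration} is a set $F$ of edges with all degrees at most $2$. Its {\em ends} are its vertices of degree $1$. Give it weight $u^{|F|}h^{\#\text{ends}}$, and let $Z=Z(G;u,h)$ be the total weight. Then $Z\ge1+\sum_L\cN_Lu^L$. Adding an edge to $G$ multiplies $Z$ by a factor in $[1,1+u/h^2]$.

\begin{lemma}\label{bp}
Fix $\Delta$, $h$ and $u_0$. There is $\kappa<1$ such that the following holds uniformly for $u\le u_0$ and multigraphs of maximum degree at most $\Delta$.

{\rm(a)} The equations $y_{i\to j}=g((y_{m\to i})_{m\in\partial i\setminus j})$, one for each half-edge, have a unique solution in $[0,1/h]$. Each message is determined, up to a factor $1+O(\kappa^r)$, by the first $r$ levels of the tree of non-backtracking walks behind it. In the same way, each rooted tree $t$ with at most $\Delta-1$ children per vertex has a message $y(t)$.

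{\rm(b)} Free a bounded number of half-edges $a$, by cutting edges or deleting vertices. Suppose that their neighbourhoods of depth $r$ are then disjoint trees. Let $Z^\tau$ be the total weight when $a$ contributes $\tau_a\in\{0,1\}$ to the degree of its vertex, and let $y_a$ be the message leaving through $a$. Then $Z^\tau/Z^0=(1+O(\kappa^r))\prod_ay_a^{\tau_a}$.

{\rm(c)} For a tree-like sequence with at most $N$ vertices,
\[
\ln Z=\sum_{\rm vertices}\ln z-\sum_{\rm edges}\ln\ze+o(N),
\]
where $z$ is evaluated at the incoming messages and $\ze$ at the two messages of the edge. In a configuration drawn according to its weight, the numbers of edges and of ends are $\sum_{\rm edges}(1-\ze^{-1})+o(N)$ and $\sum_{\rm vertices}hue_1/z+o(N)$, in mean and in probability.
\end{lemma}

\begin{proof}
The map $g$ sends inputs in $[0,1/h]$ into a compact subinterval of $(0,1/h]$. For $k\ge1$ write $w=(w_0,\dots,w_k)=(h,uy_1,\dots,uy_k)$, so that $g=e_1(w)/(1+e_2(w))$. Put $p_i=w_i/e_1(w)$, $p_i'=p_i(1-p_i)/e_2(p)$ and $\theta=e_2(w)/(1+e_2(w))$. Then
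\[
\frac{\partial\ln g}{\partial\ln w_i}=(1-\theta)p_i-\theta(p_i'-p_i).
\]
Since $2e_2(p)\le1-p_i^2\le2(1-p_i)$, we have $p'_i\ge p_i$. Also $\sum_{i\ge0}(p_i'-p_i)=1$. Hence
\[
\sum_{i\ge1}\Big|\frac{\partial\ln g}{\partial\ln y_i}\Big|\le1-(1-\theta)p_0\le\kappa<1.
\]
So $g$ contracts logarithms in the supremum norm, which gives (a).

For (b), fix the configuration outside the trees. The trees are then independent. In each of them the ratio of the weights for $\tau_a=1$ and $\tau_a=0$ is computed by $g$, from boundary values $h$, $1/h$ or $0$. Apply (a) and sum over the outside configuration.

By (b), the probability that an edge is occupied, or that a vertex is an end, is the corresponding summand in (c) up to $O(\kappa^r)$. Such events at distant places are independent up to the same error. This gives the means and, by Chebyshev's inequality, the concentration. By (\ref{zz}), the expression for $\ln Z$ in (c) is stationary in the messages, and its derivative in $\ln u$ is $\sum(1-\ze^{-1})$. The derivative of $\ln Z$ is the mean number of edges. Both derivatives are $O(uN)$ and both functions vanish at $u=0$. Integration finishes the proof.
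\end{proof}

In particular, suppose that the two means in (c) are $\ell'N$ and $\eta'N$. Then the number of configurations with these statistics, up to a suitable $o(N)$, is
\begin{equation}\label{count}
Z\,u^{-\ell'N}h^{-\eta'N}e^{o(N)}.
\end{equation}
Deleting an edge from each of its $o(N)$ circuits turns such a configuration into a {\em linear forest}, that is, a union of disjoint paths.

\head{Fluctuations of the gas: exactness of the cavity equation.}
In this section $q$ is any law on $\{0,\dots,\Delta\}$ with $c>0$. We show that every solution describes a set of graphs, and then that these sets account for all deviations of $Z$.

\begin{lemma}\label{real}
For each solution $S$ there are sets of simple graphs, of probability at least $e^{-N(I_S+o(1))}$, with the following properties, uniformly over the set. They are tree-like, $\ln Z=N(f_S+o(1))$, and they carry $e^{N(\sigma_S+o(1))}$ configurations with $(\ell_S+o(1))N$ edges and $(\eta_S+o(1))N$ ends. In particular $I_S\ge0$, $f_S\ge0$ and $0\le\sigma_S\le c$.
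\end{lemma}

\begin{proof}
Let $\Gamma=\sum_k(kq_k\Me/cM_k)\,z^xQ^{k-1}$, a measure on finite lists. By (\ref{cav}) it is a probability law, and its image under $g$ is $Q$. Grow an ordered tree whose root has a label of law $Q$. A vertex labelled $y$ receives children whose labels have law $\Gamma$ conditioned on $g=y$. All labels have laws absolutely continuous with respect to $Q$, so almost surely they satisfy the recursion. By Lemma~\ref{bp}(a), each label is the message of its subtree. The law $\Lambda$ of the unlabelled tree $t=(t_1,\dots,t_{k-1})$ therefore satisfies
\[
\Lambda=\sum_k\frac{kq_k\Me}{cM_k}\,z^x\Lambda^{k-1}.
\]
Put $\hat\mu_k=z^x\Lambda^k/M_k$ and $\hat\pi=\ze^x\Lambda^2/\Me$. Draw $k$ with probability $kq_k/c$, then $(t_1,\dots,t_k)$ from $\hat\mu_k$, then a uniform index $j$. By (\ref{zz}),
\begin{equation}\label{cons}
\big(t_j,(t_i)_{i\ne j}\big)\ \text{ has law }\hat\pi.
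\end{equation}

Truncate all trees at depth $r$, and mark the resulting laws by a superscript $r$. Assign lists $(t_1,\dots,t_k)$ to the vertices of degree $k$ with frequencies $\hat\mu_k^r+o(1)$. Writing $H$ for entropy, there are $\exp(N\sum_kq_kH(\hat\mu_k^r)+o(N))$ assignments. Give the $j$th half-edge of a vertex the truncated pair (\ref{cons}) as its type. Since $\hat\pi$ is symmetric, we can set aside $o(N)$ half-edges so that each remaining type can be paired with its reverse. By Stirling's formula, a uniform pairing does this with probability $\exp(-\frac c2NH(\hat\pi^r)+o(N))$.

In such a pairing, induction on the depth shows that the assigned trees are the true trees of non-backtracking walks, except within distance $r+1$ of the half-edges set aside. So each pairing is counted $e^{o(N)}$ times. These pairings thus have probability at least $e^{-N(I_r+o(1))}$, where
\[
I_r=\frac c2H(\hat\pi^r)-\sum_kq_kH(\hat\mu^r_k)
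=\sum_kq_kD\big(\hat\mu_k^r\,\|\,(\Lambda^r)^k\big)-\frac c2D\big(\hat\pi^r\,\|\,(\Lambda^r)^2\big).
\]
Here $D$ is relative entropy, and the terms in $\ln\Lambda^r$ cancel by (\ref{cons}). As $r\to\infty$ each relative entropy converges to that of the untruncated laws. Hence $I_r\to xf_S-\phi_S=I_S$.

For a given assignment, the expected number of loops and double edges is $O_r(1)$. For at least half of the pairings, a bounded number of switchings removes them, which loses only a polynomial factor in the count. Discard the graphs that are not tree-like, and let $r\to\infty$ slowly. By Lemma~\ref{bp}(a) the empirical laws of the messages tend to $\mu_k$ and $\pi$. Lemma~\ref{bp}(c) and (\ref{count}) give the remaining claims.
\end{proof}

Fix $h$. We need upper bounds for two observables:
\[
\text{(i)}\ \ \Psi=\frac1N\ln Z(G;u,h),\qquad
\text{(ii)}\ \ \Psi=\min_{\beta\in\mathbb R}\Big\{\frac1N\ln Z(G;e^\beta,h)-\beta\ell+\frac{\beta^2}b\Big\}.
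\]
In (i), $u$ is fixed and we put $\beta=\ln u$. In (ii), $0<\ell\le1$ and $b>0$ are fixed. At the minimiser $\beta$ the mean number of edges is $(\ell-2\beta/b)N$, so $|\beta|\le b$.

Call a solution {\em adapted} if it has the given $h$ and, in case (i), the given $u$, or, in case (ii), $\ell_S=\ell-(2/b)\ln u$. Its value of $\Psi$ is $\psi_S=f_S$ in case (i) and $\psi_S=f_S-\ell\ln u+(\ln u)^2/b$ in case (ii). In the latter case
\begin{equation}\label{id}
\sigma_S=\psi_S+\tfrac b4(\ell-\ell_S)^2+\eta_S\ln(1/h).
\end{equation}

\begin{lemma}\label{ass}
For every continuously differentiable $\Phi$, in the pairing model,
\[
\limsup_{N\to\infty}\frac1N\ln\EE\,e^{N\Phi(\Psi)}\le\sup\{\Phi(\psi_S)-I_S:\ S\text{ adapted},\ x=\Phi'(\psi_S)\}.
\]
Consequently, if $\PP(\Psi\ge t)\ge e^{-RN}$ for infinitely many $N$, then for every $\eps>0$ there is an adapted solution with $I_S\le R+\eps$ and $\psi_S\ge t-\eps$. The same holds for $\PP(\Psi\le t)$, with $\psi_S\le t+\eps$.
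\end{lemma}

\begin{proof}
The consequence follows from $I_S\ge0$, on taking for $\Phi(v)$ a large multiple of $-(t-v)_+^2$ or of $-(v-t)_+^2$.

Write $W_N=\EE e^{N\Phi(\Psi)}$. Pairings whose degree sequences differ at $o(N)$ vertices can be coupled to differ in $o(N)$ edges, which changes $\ln W_N$ by $o(N)$. We may therefore use the initial segments of one infinite degree sequence. We choose it with values in the support of $q$, with counts $Nq_k+O(1)$, and with each term repeated twice.

Tilt the law of the pairing by $e^{N\Phi(\Psi)}$. Since $\Psi$ is bounded, the graph remains tree-like in probability. Compute its messages at $u=e^\beta$ and put $x=\Phi'(\Psi)$. Its {\em state} consists of $\beta$, $\Psi$, the empirical law $\pi$ of the message pairs on oriented edges, and the empirical laws $\mu_k$ of the randomly ordered incoming messages at vertices of degree $k$. States lie in a compact space.

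A bounded change of the graph changes $\ln Z$ by $O(1)$ for $|\beta|\le b$. By strong convexity it changes $\beta$ by $o(1)$, and by Lemma~\ref{bp}(a) it changes the state by $o(1)$. If $N$ is unchanged, $N\Psi$ changes by an amount lying between the values of $\ln(Z'/Z)$ at the old and new $\beta$, where $Z'$ is the new total weight. For changes made at uniformly chosen places, Lemma~\ref{bp}(b) applies with probability $1-o(1)$, with $r\to\infty$ slowly. The tilt is then multiplied by $(1+o(1))(Z'/Z)^x$, and the messages leaving the freed half-edges change by $o(1)$.

{\em Limit states are solutions.} Choose two oriented edges $a_1a_2$ and $a_3a_4$, and replace them by $a_1a_3$ and $a_2a_4$. This is an involution on graphs with two marked edges, and
\[
\frac{Z'}Z=(1+o(1))\frac{\ze(y_1,y_3)\,\ze(y_2,y_4)}{\ze(y_1,y_2)\,\ze(y_3,y_4)}.
\]
Put $\rho=\ze^{-x}\pi$. For any continuous function $T$ of the state and of $y_1,\dots,y_4$, this change of variables gives, under the tilted law,
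\[
\EE\!\int T\,\rho(dy_1dy_2)\rho(dy_3dy_4)=\EE\!\int T\,\rho(dy_1dy_3)\rho(dy_2dy_4)+o(1).
\]
In any limit law of the state, the two product measures therefore agree almost surely. Integrating out $y_2$ and $y_4$ gives $\rho=Q^2/\Me$ for some probability law $Q$.

Next choose a vertex of degree $k$, joined to half-edges $a_1,\dots,a_k$, and $k$ oriented edges $a'_ja''_j$. Join the vertex to the $a'_j$ instead, and each $a_j$ to $a''_j$. This is again an involution. The same argument shows that $(z^{-x}\mu_k)\otimes Q^k$ is invariant under exchange of its two factors. Hence $\mu_k=z^xQ^k/M_k$.

On every graph, $\pi$ is the degree-biased mixture of the laws of $(y_1,g(y_2,\dots,y_k))$ under the $\mu_k$. Substituting the two product forms and using (\ref{zz}) gives (\ref{cav}). By Lemma~\ref{bp}(c), the resulting solution is adapted and $\psi_S=\Psi$.

{\em Increments.} Fix an even number $B$ and add the next $B$ vertices, of total degree $2m$. To do so, cut $m$ distinct random oriented edges and attach their halves to the new half-edges in order. This gives a uniform pairing conditioned to have no edge between two new half-edges. That condition has probability $1-o(1)$, also under the tilted law, which is tree-like and invariant under permutations of vertices of equal degree.

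The exponent $N\Phi(\Psi)$ increases by the bounded quantity
\[
B\,\Phi(\Psi)+x\big(\ln(Z'/Z)-BN^{-1}\ln Z\big)+o(1).
\]
By Lemma~\ref{bp}(b), $Z'/Z$ is asymptotic to the product of the $z$ of the new vertices, divided by the product of the $\ze$ of the cut edges. In a limit state $\rho=Q^2/\Me$. So the average of $(Z'/Z)^x$ over the cut edges tends to
\[
\Me^{-m}\prod_{v\text{ new}}M_{\deg v}=e^{B\phi_S+O(1)},
\]
with $O(1)$ independent of $B$. Thus $\limsup\ln(W_{N+B}/W_N)$ is at most $B$ times the stated supremum, plus $O(1)$. Sum over $N$ and let $B\to\infty$.
\end{proof}

\head{From paths to circuits.}
A graph with at most $N$ vertices is {\em $(\zeta,\gamma)$-robust} if every partition of its vertices into two parts, each of size at least $\zeta N$, is crossed by at least $\gamma N$ edges. In the next lemma $\gamma$ may be arbitrarily small.

\begin{lemma}\label{join}
Given $\Delta$ and $\zeta,\gamma\in(0,1)$, there is $\eta>0$ with the following property. Let $G$ be a simple $(\zeta,\gamma)$-robust graph of maximum degree at most $\Delta$. Let $F\subset G$ be a linear forest with at most $\eta N$ paths and at least $4\zeta N$ edges. Then $G$ has a circuit that differs from $F$ in at most $3\zeta N$ edges.
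\end{lemma}

\begin{proof}
Let $U$ be a largest set, possibly empty, with $|U|<\zeta N$ and at most $\gamma|U|$ outgoing edges. Put $G'=G-U$ and $n=|G'|$. A nonempty set $X$ of at most $n/2$ vertices has more than $\gamma|X|$ outgoing edges in $G'$. Otherwise $U\cup X$ would contradict robustness or the choice of $U$. So, with $\alpha=\gamma/\Delta$, every set $X$ has at least $\alpha\min(|X|,n-|X|)$ outside neighbours in $G'$.

Delete $U$ from $F$, and join consecutive surviving vertices of each path by virtual edges. This affects at most $2\zeta N$ edges of $F$. Virtual edges that survive to the end are expanded again. It suffices to prove the following claim, with $C$ an absolute constant.

\smallskip
{\em Let $F$ be a linear forest on the vertices of $G'$ with $k$ paths, $1\le k\le\eta N$. By changing at most $C\alpha^{-1}\sqrt{N/k}\,\ln(eN/k)$ edges, and adding only edges of $G'$, one obtains a linear forest with fewer paths or, if $k=1$, possibly a circuit instead.}
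\smallskip

Indeed these bounds sum to $\omega(\eta)N<\zeta N$ for small $\eta$. The forest cannot become empty, so iteration ends with a circuit.

Put $m=\lceil\sqrt{N/k}\rceil$ and $m'=\lceil12m/\alpha\rceil$. For small $\eta$ we have $m\ge4/\alpha$. If a path has at most $2m'$ vertices, delete it. Otherwise, for $k\ge2$, {\em mark} one end on each of $\lfloor k/2\rfloor$ paths, and choose a {\em starting end} on each other path. For $k=1$, mark one end and start from the other. The $m'$ vertices at a marked end form a {\em target}.

We grow sets $X_0\subset X_1\subset\cdots$ of vertices. Write $\bar X_j$ for $X_j$ together with its neighbours in $F$. Each $v\in X_j$ comes with a linear forest $F_v$ with $k$ paths, and we maintain four properties.
\begin{enumerate}
\item The ends of $F_v$ are $v$ and the ends of $F$ other than one starting end.
\item Every edge of $F\setminus F_v$ meets $X_j$, every edge of $F_v\setminus F$ lies inside $\bar X_j$, and there are at most $(j+1)(m+1)$ such edges in all.
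\item If $k\ge2$, the path of $v$ has no marked end, and no path has two.
\item Every maximal subpath of $F$ inside $X_j$ has at least $m$ vertices.
\end{enumerate}
Let $X_0$ consist of the $m$ vertices at each starting end, with $F_v$ obtained by shortening the path.

To form $X_{j+1}$, treat separately each $w\notin\bar X_j$ that has a neighbour $v\in X_j$ in $G'$. By property 2, $w$ has the same edges in $F_v$ as in $F$. Add $vw$ to $F_v$. If $w$ is not on $F$, put $w$ in $X_{j+1}$. If $w$ is an end of a path other than that of $v$, the claim is proved.

Otherwise delete one edge $ww'$ of $F$. If $w$ is on the path of $v$, delete the edge leading towards $v$. If not, delete an edge leading towards an unmarked end. The result is a linear forest with a new end $w'\notin X_j$. Now walk along $F$ from $w'$, away from $w$, deleting edges. Stop when $m$ vertices have been visited or when the next vertex is in $X_j$. These edges are present by property 2. If the walk reaches an end of $F$, a path has disappeared and the claim is proved. Otherwise put each visited vertex in $X_{j+1}$, with the forest obtained on reaching it. All four properties are preserved.

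Suppose that $X_j$ avoids the targets, and put $\nu=\min(|X_j|,n-|X_j|)$. Then $n-|X_j|\ge km'/3\ge4N/(\alpha m)$. With $m\ge4/\alpha$, property 4 gives
\[
|\bar X_j\setminus X_j|\le2|X_j|/m\le\alpha\nu/2 .
\]
So there are at least $\alpha\nu/2$ vertices $w$. Each supplies a new vertex, $w$ or $w'$, and no vertex is supplied more than twice. Hence $|X_{j+1}|\ge|X_j|+\alpha\nu/4$. Both $X_0$ and the union of the targets have at least $k$ vertices. A target is therefore reached within $O(\alpha^{-1}\ln(eN/k))$ rounds.

Let $v,w$ be responsible for this in the first such round. The segment of $F$ from $w$ to the marked end has at most $m+m'$ vertices and avoids $X_j$. It is thus a terminal segment of a path of $F_v$. Add $vw$ to $F_v$ and delete the edges of this segment. For $k\ge2$ this merges two paths, by property 3. For $k=1$ it leaves a circuit.
\end{proof}

In a graph with $O(N)$ edges, a given circuit arises in Lemma~\ref{join} from at most $e^{\omega(\zeta)N}$ forests. So the lemma nearly preserves entropy. We use this in two ways.

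\begin{lemma}\label{many}
Given $\Delta$ and $0<\delta<\ell\le1$, there are $b$ and arbitrarily small $\zeta>0$ such that, for every $\gamma>0$, some $h$ has the following property. Consider a tree-like sequence of simple $(\zeta,\gamma)$-robust graphs with at most $N$ vertices and maximum degree at most $\Delta$. For large $N$ and any $s\ge0$, if the observable {\rm(ii)} satisfies $\Psi\ge s-\delta/2$, then $A_\delta(\ell,s)$ holds.
\end{lemma}

\begin{proof}
Apply (\ref{count}) at the minimiser $\beta$. As in (\ref{id}), the count is $e^{N(\sigma'+o(1))}$ with
\[
\sigma'=\Psi+\tfrac b4(\ell-\ell')^2+\eta'\ln(1/h).
\]
Here $\sigma'\le\Delta$ and $\Psi\ge-1$. So $|\ell-\ell'|\le\delta/4$ for large $b$, and $\eta'$ is as small as we wish for small $h$. Choose $\zeta$ with $3\zeta$ and $\omega(\zeta)$ below $\delta/4$, and apply Lemma~\ref{join}.
\end{proof}

\begin{lemma}\label{sprinkle}
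Let the degrees be as in Theorem~\ref{main}. For each $\delta>0$ there is $\eta>0$ such that every solution with $\eta_S\le\eta$ and $\ell_S\ge\delta$ satisfies
$\PP(A_\delta(\ell_S,\sigma_S))\ge e^{-N(I_S+\delta)}$ for large $N$.
\end{lemma}

\begin{proof}
Fix $\xi$ and $\zeta$ small in terms of $\delta$ and $\Delta$. Set aside $\xi N+o(N)$ spare vertices, with even degree sum and degree frequencies tending to $q$. On the other vertices take a graph $G_0$ from Lemma~\ref{real}. Insert the spare vertices into distinct random oriented edges of $G_0$, using their first two half-edges. Pair the remaining $(c-2)\xi N+o(N)$ spare half-edges uniformly, and call the resulting edges {\em links}. A uniform pairing has this form, for some pairing $G_0$, with probability $e^{-\omega(\xi)N}$, and $G_0$ is then uniform. The links are simple with probability bounded away from zero.

Fix one of the linear forests $F\subset G_0$ supplied by Lemma~\ref{real}. Let $G_F$ consist of its subdivision and the links between vertices of that subdivision. We claim that $G_F$ is $(\zeta,\gamma)$-robust with probability $1-o(1)$, if $\gamma$ and $\eta$ are small in terms of $q,\xi,\zeta$.

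A cut violating robustness restricts to a cut of $F$ with fewer than $\gamma N$ crossing edges, each side of which spans at least $\zeta N/5$ edges of $F$. There are at most $2^{\eta N}e^{\omega(\gamma)N}$ such cuts of $F$. Fix one. Since $c>2$, hypergeometric tail bounds give $a=a(q,\xi,\zeta)>0$ such that, with probability at least $1-e^{-aN}$, at least $aN$ links join edges spanned by opposite sides. Each of these links gives a path of length three across the cut, and an edge lies on at most $\Delta$ of these paths. So every extension of the cut to $G_F$ has at least $aN/\Delta$ crossing edges. A union bound proves the claim.

With probability $1-o(1)$, therefore, $G_F$ is robust for at least half of the forests $F$. Decrease $\eta$ as required by Lemma~\ref{join}, and apply that lemma to each of them. The errors in length, entropy and cost are at most $\omega(\xi)+\omega(\zeta)$.
\end{proof}

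\head{The two tails.}
We can now prove the two theorems.

\begin{proof}[Proof of Theorem~\ref{main}]
{\em Upper tail, lower bound.} Suppose $J^+_q(\ell,s)<\infty$. Take a solution of cost at most $J_q^+(\ell,s)+\delta$ that matches $(\ell,s)$ within a sufficiently small $\eps\le\delta/2$. Then $A_{\delta/2}(\ell_S,\sigma_S)\subset A_\delta(\ell,s)$, and Lemma~\ref{sprinkle} applies. The event $A_\delta(\ell,0)$ implies $L_{\max}\ge(\ell-\delta)N$.

{\em Upper tail, upper bound.} Suppose that for every $\delta$ we have $\PP(A_\delta)\ge e^{-RN}$ infinitely often. Given $\eps\in(0,1)$, choose $b$ and $h$ with
\begin{equation}\label{bh}
4(c+1)/b\le\eps^2,\qquad (c+1)/\ln(1/h)\le\eps .
\end{equation}
On $A_\delta$ the observable (ii) is at least $s-(1+b)\delta$. For $s=0$ the same bound, up to $o(1)$, follows from $L_{\max}\ge(\ell-\delta)N$, by using a subpath of the longest circuit. For small $\delta$, Lemma~\ref{ass} gives an adapted solution with $\psi_S\ge s-\eps$ and $I_S\le R+\eps$. By (\ref{id}), (\ref{bh}) and $\sigma_S\le c$, it matches $(\ell,s)$ within $\eps$. Hence $J^+_q(\ell,s)\le R$.

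{\em Lower tail, lower bound.} Consider ordered partitions of the vertices with given degree counts $Na_iq^i_k+o(N)$ and even degree sums. By Stirling's formula, the expected number of them crossed by no edge is $e^{-N(K+o(1))}$. Given that no edge crosses a partition, its parts carry independent uniform pairings.

Take a fragmentation allowed in the definition of $J_q^-$, and put on each part a graph from Lemma~\ref{real}. The result is tree-like with minimum degree at least $2$. It therefore has $o(N)$ components, and arises from $e^{o(N)}$ partitions. So these graphs have probability at least $\exp(-N(K+\sum a_iI_{S_i}+o(1)))$. Each circuit lies in one part, whence
\[
\cN_L\le\sum_iu_i^{-L}e^{N(a_if_{S_i}+o(1))}.
\]
Thus $A_\delta(\ell,s)$ fails for small $\delta$. If $s=0$, then $f_{S_i}\ge0$ forces $u_i>1$, and the same bound gives $L_{\max}<(\ell-\delta)N$.

{\em Lower tail, upper bound.} Fix $\delta<\ell$ and suppose that $\PP(A_\delta^c)\ge e^{-RN}$ infinitely often. We show that $J^-_q(\ell,s)\le R$. This also covers the event $L_{\max}<(\ell-\delta)N$, which is contained in $A_\delta(\ell,0)^c$. We may restrict to tree-like graphs.

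Take $b$ and $\zeta$ from Lemma~\ref{many}, and put $p=\lceil1/\zeta\rceil$. Choose $\gamma_p>\gamma_{p-1}>\dots>\gamma_0>0$ in this order, with $\gamma_p$ arbitrarily small. Let $h_j$ correspond to $\gamma_j$ in Lemma~\ref{many}, and make the sequence decrease so fast that
\begin{equation}\label{hier}
2\tau_j\ln(1+e^b/h_j^2)\le\delta/8,\qquad\text{where }\tau_j=\sum_{i<j}\gamma_i .
\end{equation}
Start with a single part. At stage $j=0,1,\dots$, if some part does not induce a $(\zeta,\gamma_j)$-robust graph, split it along a violating cut. Parts have at least $\zeta N$ vertices, so this stops at some $j<p$. All parts are then $(\zeta,\gamma_j)$-robust, and at most $\tau_jN$ edges run between them. Since $A_\delta$ fails, Lemma~\ref{many} shows that each part has $\Psi<s-\delta/2$, with $h=h_j$.

Move at most $p$ vertices so that all parts have even degree sum. Then re-pair the half-edges of the crossing edges inside their own parts, in any way. By (\ref{hier}), each resulting multigraph $G_i$ satisfies
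\begin{equation}\label{low}
\frac1N\ln Z(G_i;e^{\beta_i},h_j)-\beta_i\ell\le s-\delta/4
\end{equation}
for some $\beta_i$ in a fixed grid of mesh $\delta/8$ in $[-b,b]$. Here we used that the left side is $1$-Lipschitz in $\beta_i$.

There are $e^{(\omega(\gamma_p)+o(1))N}$ choices for the set $Y$ of re-paired half-edges. Among the pairings of $Y$, a fraction at least $p^{-|Y|}e^{-o(N)}$ stays inside the parts. It follows that, with probability at least $e^{-N(R+\omega(\gamma_p)+o(1))}$, a uniform pairing has a partition with no crossing edge whose parts satisfy (\ref{low}).

There are polynomially many choices of $j$, of the $\beta_i$ and of the degree counts. Fix the most likely choice and pass to a subsequence. We obtain masses $a_i\ge\zeta$, laws $q^i$ and numbers $R_i$ with
\[
K+\sum_ia_iR_i\le R+\omega(\gamma_p),
\]
such that a uniform pairing on part $i$ satisfies (\ref{low}) with probability $e^{-N(a_iR_i+o(1))}$. Case (i) of Lemma~\ref{ass} gives solutions $S_i$ with $a_if_{S_i}-\ell\beta_i<s$ and $I_{S_i}\le R_i+\eps$, for any $\eps>0$. Let $\eps$ and $\gamma_p$ tend to $0$.
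\end{proof}

The lower tail argument did not use $q_2<1$. Its conclusion also holds for $\ell>1$: the event is then certain for small $\delta$, and a single part with $x=0$ and large $u$ shows that $J_q^-=0$.

\begin{proof}[Proof of Theorem~\ref{mom}]
For each $h$, the upper bound is case (i) of Lemma~\ref{ass} with $\Phi(v)=xv$. For the converse, $f_S\ge0$ gives $\eta_S\ln(1/h)\le c+|\ln u|$, so $\eta_S\to0$ uniformly as $h\downarrow0$. Also $f_S\le\sigma_S+\ell_S\ln u$. If $\ell_S\ge\delta$ and $h$ is small, Lemma~\ref{sprinkle} bounds the lower limit in $N$ from below by $xf_S-I_S-\omega(\delta)=\phi_S-\omega(\delta)$. If $\ell_S<\delta$, then $\sigma_S\le\omega(\delta)$ by Lemma~\ref{real}. So $\phi_S\le\omega(\delta)$, and the same bound holds because the moment is at least $1$.
\end{proof}

We next locate the boundary between the two tails. At $x=0$, equation (\ref{cav}) is solved by the law of $y(t)$ for a Galton--Watson tree with offspring probabilities $(k+1)q_{k+1}/c$. This solution has cost $0$. Write $f_0(u,h)$ for its value of $f_S$, and put
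\[
\sigma_q(\ell)=\inf_{u,h}\{f_0(u,h)-\ell\ln u\}.
\]
This concave function is the regularised form of the typical entropy predicted in~\cite{MMS}.

\begin{prop}
In the setting of Theorem~\ref{main}, $J_q^+(\ell,s)>0$ if $s>\sigma_q(\ell)$. If $s\le\sigma_q(\ell)$, then $A_\delta(\ell,s)$ fails with exponentially small probability for each $\delta$. If $s<\sigma_q$ throughout a neighbourhood of $\ell$, then $J_q^-(\ell,s)>0$.
\end{prop}

\begin{proof}
By Azuma's inequality $N^{-1}\ln Z$ is exponentially concentrated, and by Lemma~\ref{real} its limit is $f_0$. The first claim follows from $\cN_L\le Zu^{-L}$.

For a split into two parts, put $\theta_k=a_1q_k^1/q_k$ and $\bar\theta=\sum kq_k\theta_k/c$. With $H$ the binary entropy,
\[
K=\frac c2\Big[H(\bar\theta)-\sum_k\frac{kq_k}cH(\theta_k)\Big]+\sum_k\Big(\frac k2-1\Big)q_kH(\theta_k).
\]
Since $q_2<1$, this is positive unless one part has zero mass. The first moment and the re-pairing estimate above now show that, for each $\zeta$ and small $\gamma$, the graph is $(\zeta,\gamma)$-robust outside an exponentially unlikely event. Lemma~\ref{many} gives the second claim.

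For the third, apply the second at lengths slightly above and below $\ell$. With probability at least $1-e^{-aN}$, for some $a>0$, there are $e^{Ns}$ circuits longer than $\ell N$, and as many with lengths in $[\ell N/2,\ell N]$. By robustness they all lie in one component. That component has $Z\ge e^{Ns}u^{\ell N}$ for all $u$ and $h$. The graphs built above from an allowed fragmentation have no such component, so its cost is at least $a$.
\end{proof}

\head{Application to regular graphs: explicit rates.}
For $d\ge3$ and $t,a\in(0,1]$, with $m=\lfloor1/a\rfloor$, put
\begin{align*}
\sigma_d(t)&=-(1-t)\ln(1-t)+\Big(\frac d2-t\Big)\ln\Big(1-\frac{2t}d\Big)+t\ln(d-1),\\
\mathcal H(a)&=-ma\ln a-(1-ma)\ln(1-ma).
\end{align*}
The first function is the known typical entropy~\cite{Garmo,MS}.

\begin{theorem}\label{reg}
Consider random $d$-regular graphs with $d\ge3$ fixed, and let $0<\ell\le1$. If $s>\sigma_d(\ell)$, then $J^+(\ell,s)=\infty$. If $0\le s\le\sigma_d(\ell)$, then
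\[
J^-(\ell,s)=\Big(\frac d2-1\Big)\mathcal H(a),\qquad a=\min\{a'\in[\ell,1]:\ a'\sigma_d(\ell/a')\ge s\}.
\]
For $0<\ell<1$ one has $\PP(L_{\max}\le\ell N)=\exp\big(-N(\frac d2-1)\mathcal H(\ell)+o(N)\big)$.
\end{theorem}

\begin{proof}
There is only one tree. So in every solution $Q$ is the point mass at the root of $y=g(y,\dots,y)$, with $I_S=0$ and $f_S=f_0(u,h)$. As a limit of $N^{-1}\ln Z$, the function $f_0$ increases with $h$ and is convex in $\ln u$. If $v=u(d-1)>1$, the root tends to the positive root of the equation with $h=0$ as $h\downarrow0$. Substitution gives
\[
f_0(u,0+)=\sigma_d(t)+t\ln u,\qquad t=\frac{d(v-1)}{dv-2},\qquad \ln u=-\sigma_d'(t).
\]
Hence $\inf_{u,h}(f_0-t\ln u)$ equals $\sigma_d(t)$ for $0<t\le1$, and $-\infty$ for $t>1$.

On tree-like graphs $\ln Z=N(f_0+o(1))$. So for $s>\sigma_d(\ell)$ and small $\delta$ they all avoid $A_\delta$, and $J^+=\infty$. Since $\sigma_d$ is strictly concave and vanishes at $0$, the function $a'\sigma_d(\ell/a')$ increases with $a'$. A part is therefore allowed in $J^-$ exactly when its mass is less than $a$. The cost is $-(\frac d2-1)\sum a_i\ln a_i$. By concavity, its infimum is approached by taking as many masses close to $a$ as possible. The last statement follows from the case $s=0$ and the continuity of $\mathcal H$.
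\end{proof}

Here a single solution of the cavity equation sees no deviations at all, although the lower tail has a finite rate. Theorem~\ref{mom} also fails for sufficiently negative $x$. Its right side would be $xf$, where $f=f_0(u,0+)$ is positive for $u>1/(d-1)$. Splitting the graph into two halves contributes $xf/2-(\frac d2-1)\ln2$, which is larger once $x<-(d-2)\ln2/f$.

\head{Application to Erd\H{o}s--R\'enyi graphs.}
Now let each edge be present independently with probability $\lambda/N$. Put $\chi(t)=\lambda t^2/2$ for $\lambda t\le1$, and $\chi(t)=t\ln(\lambda t)+1/(2\lambda)$ for $\lambda t\ge1$. For $0<a\le1$ and a finitely supported law $q$ of mean $c>0$, set
\begin{align*}
D_\lambda(a,q)={}&\frac\lambda2+a\sum_kq_k\ln(aq_k\,k!)-\frac{ac}2\ln\frac{\lambda ac}e\\
&-\max_{0\le t\le1-a}\Big\{(1-a-t)\ln\frac{\lambda(1-t)}{1-a-t}-t\ln t+\chi(t)\Big\}.
\end{align*}

\begin{theorem}\label{er}
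For every fixed $\lambda>0$, $0<\ell\le1$ and $s\ge0$, the conclusions of Theorem~\ref{main} hold for $G(N,\lambda/N)$ with the rates
\begin{align*}
J^+_\lambda(\ell,s)&=\sup_{\eps>0}\ \inf\{D_\lambda(1,q)+I_S:\ S\text{ is a solution for }q\text{ matching }(\ell,s)\text{ within }\eps\},\\
J^-_\lambda(\ell,s)&=\inf\{D_\lambda(a,q)+aJ_q^-(\ell/a,s/a):\ 0<a\le1,\ q_0=q_1=0\},
\end{align*}
where $q$ ranges over finitely supported laws of positive mean.
\end{theorem}

\begin{proof}
A graph with $m$ edges has probability $e^{-\lambda N/2+O(1)}w^m$, where $w=\lambda/(N-\lambda)$. Counting pairings shows that given counts $Nq_k+o(N)$ of bounded degrees have probability $e^{-N(D_\lambda(1,q)+o(1))}$. Given its degrees, the graph is uniform.

Likewise, given counts $Naq_k+o(N)$ of bounded degrees in the $2$-core have probability $e^{-N(D_\lambda(a,q)+o(1))}$, and the core is uniform given its degrees. To see this, let $tN$ be the number of vertices in tree components. There are $n(n+n')^{n'-1}$ ways to attach $n'$ vertices by trees to a core of $n\ge1$ vertices. It remains to check that the forests on $j=tN$ vertices have total weight $e^{N\chi(t)+o(N)}$.

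For $\lambda t<1$ this holds because a subcritical random graph is a forest with probability bounded away from zero. For $\lambda t\ge1$, recall that the exponential generating function of trees equals $1/2$ at $1/e$. So there are at most $j!\,e^j2^{-i}/i!$ forests with $i$ trees, and the total weight is at most $j!\,(ew)^je^{1/(2w)}$. One large tree together with a forest on almost $N/\lambda$ vertices attains this bound to exponential order.

{\em Lower tail.} All circuits lie in the core. Conditioning on its degrees and applying the lower tail of Theorem~\ref{main} gives the lower bound on the probability. For the upper bound, both $A_\delta^c$ and the event that a given vertex has degree at most $\Delta$ are decreasing. By Harris's inequality~\cite{Har}, imposing maximum degree at most $\Delta$ multiplies $\PP(A_\delta^c)$ by at least $e^{-\omega(1/\Delta)N}$. There are then polynomially many degree counts for the core. Pass to a subsequence, apply the lower tail of Theorem~\ref{main}, and let $\Delta\to\infty$. Cores of size $o(N)$ are covered by the limit $a\downarrow0$, since $J_q^-(\ell/a,s/a)=0$ for $a<\ell$.

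{\em Upper tail, upper bound.} Suppose that for every $\delta$ the event has probability at least $e^{-RN}$ infinitely often. We may restrict to graphs with at most $CN$ edges, where $C=C(R,\lambda)$. Choose $b$ and $h$ by (\ref{bh}) with $2C$ in place of $c$, and let $\tau$ be small. At most $2CN/\Delta$ vertices have degree above $\Delta$. Some set of that size meets $\tau N$ edges with probability at most $2^N(2eC\lambda/\Delta\tau)^{\tau N}$, which is negligible for large $\Delta$.

Delete the edges at these vertices. This changes the observable (ii) by $\omega(\tau)$. The graphs leading to a given result have total probability at most $e^{\omega(\tau)N}$ times its own. Now fix the most likely degree counts and pass to a subsequence with limit $q$. Its mean is positive for small $\delta$ and $\tau$, since otherwise $\Psi\to-b\ell^2/4$. As in Theorem~\ref{main}, we obtain a solution matching $(\ell,s)$ within $\eps$, with $D_\lambda(1,q)+I_S\le R+\eps+\omega(\tau)$. Hence $J_\lambda^+(\ell,s)\le R$.

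{\em Upper tail, lower bound.} Take $q$ and $S$ nearly optimal for a small $\eps$, and take the graphs of Lemma~\ref{real} with all their relabellings. They have at most $CN$ edges, with $C$ depending only on $J_\lambda^+(\ell,s)$ and $\lambda$. Add a uniform matching of $\xi N$ edges. For each forest $F$, add to $F$ the matching edges between its vertices. This graph has maximum degree at most $3$. The union bound of Lemma~\ref{sprinkle} shows that it is robust with probability $1-o(1)$, with constants independent of $q$. By Lemma~\ref{join}, $A_\delta$ holds for most matchings when $\xi$, $\zeta$ and then $\eps$ are small.

The matchings have total weight at least $e^{-\omega(\xi)N}$, and each resulting graph arises at most $e^{\omega(\xi)N}$ times. Hence $\PP(A_\delta)\ge\exp(-N(D_\lambda(1,q)+I_S+\omega(\xi)+o(1)))$.
\end{proof}

\head{Discussion and Conclusion.}
In the ensembles treated here, two mechanisms account for the exponential tails of the number of circuits. One is a change of local structure, which is described exactly by (\ref{cav}). The other is a separation into macroscopic components, which is needed only in the lower tail. The second has a counterpart in the lower tail of the largest component~\cite{OC}. Since the tilt in Lemma~\ref{ass} is nonlinear, no convexity of the rates was required.

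Some questions remain. The formulas range over all solutions of (\ref{cav}). We have not determined when the solution is unique, nor which solutions of the equation with $h=0$ survive the limit. Lengths are resolved only to within $\delta N$, and at a single length further obstructions, such as bipartiteness, can enter the lower tail. Finally, prescribed degrees with heavy tails, which are the natural null model for the Internet graph studied in~\cite{MMS}, lie outside our assumptions.

\end{document}
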